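# Pay to Enter, Pay to Skip: Battle Passes Approximate Optimal Revenue under Log-MHR Impatience

Claude

*Autonomous unpublished manuscript*

## Abstract

Free-to-play games run many timers of very different lengths and sell the right to skip them. Players differ both in how much they want each reward and in how much they mind waiting. One discount factor acts on every timer, so a player's values for skips are correlated, and the approximation theorems for independent items do not apply.

We show that battle passes are nevertheless approximately optimal. The designer groups timers by length, charges an entry fee for each group, and posts a price for each skip. We study one-shot purchases by additive players whose reward values are independent of each other and of their discount rate. We assume that the *logarithm* of this rate has a monotone hazard rate, which allows Pareto and lognormal populations of "whales." Passes then earn a constant fraction of the revenue of any menu of lotteries over whole skips. This holds for all timer lengths, all finite-mean value distributions, and any caps on how often each timer is skipped.

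Logarithmically many passes, in the ratio of the longest timer to the shortest, are sufficient and in the worst case necessary. The guarantee extends to players whose rewards lose prestige as more people skip.

## 1 Introduction

Many mobile games make players wait and then offer to end the wait for money. Few players accept, and a small group of big spenders supplies most of the revenue. Lundy, Raman, Fu and Leyton-Brown [2023] explained this pattern with a model in which a reward is worth more when it is hard to get, so that cheap skips can hurt even the players who never buy them.

In their model a player is a single number, her patience, and she faces one timer at a time. A real game shows her many timers, some lasting minutes and others days, and she cares about some rewards much more than others. Designers often sell such content through *battle passes*, which combine an entry fee with priced skips. Lundy et al. close by asking how to price battle passes and how to handle players whose tastes differ across rewards. Their results for players who react to the skip rate itself are numerical.

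These questions lead to multi-item mechanism design with correlated values. A player with discount factor $\gamma$ will pay up to $(1-\gamma^{T_j})v_j$ to skip a timer of length $T_j$ that guards a reward worth $v_j$. The same $\gamma$ enters every term, and it does not simply rescale them. A moderately impatient player gains nearly the whole reward by skipping a long timer and nearly nothing by skipping a short one. For general correlated values, simple mechanisms guarantee no fraction of optimal revenue [Briest et al. 2015; Hart and Nisan 2019].

We prove that this particular correlation is harmless. Suppose that players are additive, that $\gamma,v_1,\dots,v_n$ are independent, and that $\ln\ln(1/\gamma)$ has a monotone hazard rate. Then battle passes earn a constant fraction of the revenue of every menu of lotteries over whole skips, under any caps on skip rates. The theorem is not specific to timers. It covers all values of the form $g_j(z)v_j$, where $z$ is an exponentially distributed hidden factor and each item has its own bounded, nondecreasing, log-concave response $g_j$.

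Two natural upper bounds on revenue are too weak here. Revealing impatience to the designer can inflate revenue without bound when there are whales, and revealing reward values can do so when tastes are heavy-tailed. We instead charge revenue to one task at a time. We then show that the other tasks can help to screen it only as far as the player already pays for them, or their relative values change with impatience. The first effect is at most half of optimal revenue, and the second is covered by passes.

The paper proceeds as follows. Section 2 discusses related work and Section 3 gives the model. Section 4 proves the main theorem (Theorem 4.8), determines how many passes are needed (Theorem 4.9), and extends the guarantee to auctions with many buyers. Section 5 treats players who care how often others skip, and shows when high revenue, high utility and low skip rates can be had together. Section 6 concludes. Appendix A shows that the assumption on impatience cannot simply be dropped.

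## 2 Related Work

Our starting point is Lundy et al. [2023]. For repeated tasks with a common known value, they give a $1/e$-approximation when marginal values have a monotone hazard rate (MHR) and retention is regular. We replace repetition and retention by many simultaneous timers with private values. Deng et al. [2021] and Yang [2021] study delay as a screening device when a single good is sold.

For independent items, simple mechanisms are well understood. Building on Hart and Nisan [2017] and Li and Yao [2013], Babaioff et al. [2020] showed that the better of selling separately and bundling is a constant approximation for an additive buyer. Rubinstein and Weinberg [2015] extended this to subadditive buyers, and Yao [2015] and Cai et al. [2016] to many additive buyers. See Huang [2026] for recent approximation bounds and Goldner et al. [2026] for consumer utility.

The closest result is that of Chawla and Miller [2016]. They show that a two-part tariff is approximately optimal for independent items under caps on sale probabilities. Up to the constant, its additive case is the case of our theorem in which patience is known. With private patience, no fixed number of entry fees suffices.

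Positive results under correlation are scarcer. Chawla et al. [2015] and Bateni et al. [2015] treat a common base value that is *added* to independent values. Cai and Oikonomou [2021] treat Markov random fields, with guarantees that degrade as dependence grows. Psomas et al. [2019] smooth arbitrary distributions and obtain bounds exponential in the number of items. Armstrong [1999] studies a common *multiplicative* taste parameter and finds that menus of two-part tariffs become optimal as the number of products grows. We know of no earlier constant-factor guarantee, for every number of items, with a private factor that acts differently on different items.

We borrow several tools. The list prices and the passage to many buyers follow Chawla and Miller [2016] and Alaei [2014]. Lemma 4.3 is a price-shading argument of the kind used by Rubinstein and Weinberg [2015], and Lemma 4.4 is the calculation of Myerson [1981]. Lemma 4.7 is the concentration argument of Li and Yao [2013] and Babaioff et al. [2020]. The new steps are Lemma 4.5 and Proposition 4.6.

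## 3 Our Model

There are $n$ tasks, and task $j$ has a timer of length $T_j>0$. A player privately knows her discount factor $\gamma\in(0,1)$ and her reward values $v_1,\dots,v_n\ge0$. These $n+1$ variables are independent, and the values have finite means. Her utility is additive across tasks and linear in money, and she makes all her purchases at the start.

**Definition 3.1.** Waiting through task $j$ is free and yields $\gamma^{T_j}v_j$. Skipping it yields $v_j$. The *marginal value* of the skip is $w_j=(1-\gamma^{T_j})v_j$.

For now players are *insensitive*: their values do not depend on what others do. Section 5 removes this restriction.

**Definition 3.2.** A *menu* is a closed set of options $(x,P)\in[0,1]^n\times[0,\infty)$ containing $(0,0)$. An option costs $P$ and skips the whole of timer $j$ with probability $x_j$. The player chooses an option maximizing $w\cdot x-P$. Ties are broken as the designer recommends, possibly at random. The *skip rate* of task $j$ is $\mathbf E[x_j]$. For caps $q\in[0,1]^n$, $\mathrm{Rev}(q)$ is the supremum of $\mathbf E[P]$ over menus whose skip rates are at most $q$.

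Write $u(w)$ for the maximum of $w\cdot x-P$ over the menu. This function is convex, nondecreasing and $1$-Lipschitz in $\|\cdot\|_1$, with $u(0)=0$. The chosen $x$ is a subgradient of $u$ at $w$. All choices are taken to be measurable.

**Definition 3.3.** A *pass pricing* partitions the tasks into *tracks*. It sets a fee for each track and a price for each task. A player may buy skips in a track only after paying its fee. When all fees are zero, we call it an *item pricing*.

The fee here gates the skips only, and waiting stays free. We next state our assumption on impatience.

**Definition 3.4.** Let $\delta=\ln(1/\gamma)$ be the discount rate. The population is *log-MHR* if $\ln\delta$ has a non-increasing inverse hazard rate.

This is the increasing generalized failure rate condition [Lariviere 2006]. It holds when $\delta$ is uniform, exponential, lognormal, or Pareto with any exponent. Our proofs use only the following structure.

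**Definition 3.5.** A *one-factor instance* has $w_j=g_j(z)v_j$. The *level* $z$ is exponential with mean $1$, the values $v_j\ge0$ have finite means, and $z,v_1,\dots,v_n$ are independent. Each $g_j$ is bounded, continuous and nondecreasing on $[0,\infty)$, and is positive and log-concave on $(0,\infty)$.

**Proposition 3.6.** *A log-MHR population gives a one-factor instance, whatever the timer lengths.*

*Proof.* Define $\eta(z)$ by $\Pr[\ln\delta>\eta(z)]=e^{-z}$. Its derivative is the inverse hazard rate of $\ln \delta$, so $\eta$ is increasing and concave. Let $G(t)=\ln(1-e^{-e^t})$. Then $G'(t)=e^t/(e^{e^t}-1)$ is strictly decreasing and lies in $(0,1)$. Hence $\ln g_j(z)=G(\eta(z)+\ln T_j)$ is increasing and concave, and $g_j\le1$. ∎

## 4 Optimal Pricing for Insensitive Players

Fix a one-factor instance and caps $q$, and delete any task with $q_j=0$. We first record what a posted price earns on a single task. We then bound optimal revenue by a sum of single-task terms, and finally show that passes collect this sum.

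### 4.1 Single Tasks

Let $R_j(z)=e^{-z}g_j(z)$. This is the revenue from selling skip $j$ to all levels above $z$ when $v_j=1$. Choose a maximizer $z_j\ge0$, the *peak* of task $j$. Rescale $g_j$ and $v_j$, keeping their product fixed, so that $R_j(z_j)=1$.

For bookkeeping, extend $g_j$ to $z<0$ by $g_j(z)=e^{2z}g_j(0)$. Let $\Lambda_j$ be the larger of $1$ and the length of the interval $\{z\ge0:R_j(z)\ge1/e\}$.

**Lemma 4.1.** *The curve $R_j$ is nondecreasing up to $z_j$ and nonincreasing afterwards, and*
$$R_j(z)\le\exp\left(1-|z-z_j|/\Lambda_j\right)\quad\text{for all real }z.\tag{1}$$
*For $\ell\in(0,1)$, the set $\{R_j\ge\ell\}$ is an interval $[a,b]$ containing $z_j$, with $R_j(a)=R_j(b)=\ell$. Its length $L$ satisfies*
$$\ln(1/\ell)\le L\le2\Lambda_j\left(1+\ln(1/\ell)\right).\tag{2}$$

*Proof.* The shape follows from concavity of $\ln R_j$ on $(0,\infty)$ and from $R_j(z)=e^zR_j(0)$ for $z<0$.

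Inside the interval defining $\Lambda_j$, the right side of (1) is at least $1$. For $z\ge0$ outside it, $\ln R_j$ has already fallen to $-1$ within distance $\Lambda_j$ of the peak. Concavity then gives $\ln R_j(z)\le-|z-z_j|/\Lambda_j$. The case $z<0$ follows from the case $z=0$, since $\Lambda_j\ge1$.

Applying (1) at $a$ and $b$ gives the upper bound in (2). The lower bound holds because $\ell e^b=g_j(b)\ge g_j(z_j)=e^{z_j}$. ∎

We call $[a,b]$ the *layer* of task $j$ at height $\ell$.

The *list price* of task $j$ is $c_j=\inf\{p\ge0:\Pr[w_j>p]\le q_j\}$. Let $s_j$ be the supremum revenue of a posted price for task $j$ with skip rate at most $q_j$. Posting $c_j$ and breaking ties suitably shows that $s_j\ge c_jq_j$.

Call $v_j$ *high* if $v_jg_j(z_j)>c_j$, and *low* otherwise. Define
$$\bar v_j=v_j\mathbf 1[v_j\text{ is high}],\qquad r_j=\sup_{y>0}\,y\Pr[\bar v_j\ge y],\qquad F_j(y)=\mathbf E[\min(\bar v_j,y)].$$

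**Lemma 4.2.** *We have $r_j\le s_j$. For all $y>0$ and $t\ge0$,*
$$F_j(ye^t)-F_j(y)\le\min\{r_jt,\ 7s_j(1+t/\Lambda_j)\}.$$

*Proof.* We drop the subscript $j$ except on the peak. We first show that
$$p\Pr[\bar vg(z)\ge p]\le s\quad\text{for every }p>0.\tag{3}$$
If $p>c$, posting $p$ respects the cap, which gives (3).

Suppose $p\le c$, and fix a high value $v$. Let $z'\le z''\le z_j$ be the nonnegative levels at which $vg$ first reaches $p$ and first exceeds $c$. If $z''=0$, then clearly $pe^{-z'}\le ce^{-z''}$. Otherwise $pe^{-z'}\le vR(z')\le vR(z'')=ce^{-z''}$. Averaging over $v$ bounds the left side of (3) by $c\Pr[w>c]\le s$.

Taking $p=g(z_j)y$ in (3) gives $r\le s$. The bound $rt$ follows from $F'(y)=\Pr[\bar v>y]\le r/y$.

Now let $[\alpha,\beta]=\{z\ge0:R(z)\ge1/e\}$. If $p/v=g(z)$ for some $z\in[\alpha,\beta]$, then price $p$ earns at least $vR(z)\ge v/e$ from value $v$. Also $g(\beta)/g(\alpha)\ge e^{\beta-\alpha-1}$. So (3) gives $\mathbf E[\bar v\mathbf 1[\bar v\in I]]\le es$ for every interval $I$ of logarithmic length $\Lambda-1>0$. For logarithmic length $1$ the same bound follows from $r\le s$. Intervals of logarithmic length $\Lambda$ therefore contribute at most $2es$ each, and
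$$F(ye^t)-F(y)\le\mathbf E\big[\bar v\mathbf 1[y<\bar v\le ye^t]\big]+ye^t\Pr[\bar v>ye^t]\le2es\lceil t/\Lambda\rceil+s.\qquad∎$$

The lemma says that when a revenue curve has a wide top, one price collects a wide range of values.

We can now define the tracks and our benchmark. Put task $j$ in track $k(j)=\lfloor z_j\rfloor$, and let
$$M_k=\sum_{j:\,k(j)=k}r_j,\qquad m_j=M_{k(j)},\qquad S=\sum_js_j,\qquad\Phi=\sum_jF_j(m_j).$$
Thus $S$ is the optimal revenue of item pricing under the caps, and $\Phi$ is a sum of truncated means.

### 4.2 An Upper Bound on Optimal Revenue

We begin by removing the caps. Define *adjusted values*
$$\tilde w_j(z)=\begin{cases}v_jg_j(z)&\text{if }v_j\text{ is high},\\ (v_jg_j(z)-c_j)^+&\text{if }v_j\text{ is low}.\end{cases}$$
Let $\widetilde{\mathrm{Rev}}$ be the optimal revenue, with no caps, from players who have these values. It is at most $\sum_j\mathbf E[w_j]$, so it is finite. For any menu, define
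$$D(w)=\tfrac12u(2w)-u(w)\ge0.$$

**Lemma 4.3.** *Every menu satisfies $\mathbf E[D(\tilde w)]\le\widetilde{\mathrm{Rev}}$. Moreover, $\mathrm{Rev}(q)\le2\widetilde{\mathrm{Rev}}+2S$.*

*Proof.* Let $(x',P')$ be a best option at $2\tilde w$. Since $u(\tilde w)\ge\tilde w\cdot x'-P'$, we have $D(\tilde w)\le P'/2$. If all prices are halved, the same option is best at $\tilde w$ and costs $P'/2$. This proves the first claim.

Now take a menu that respects the caps, and let $(x,P)$ be chosen at $w$. We have $u(2\tilde w)\ge2\tilde w\cdot x-P$ and $u(\tilde w)\le u(w)=w\cdot x-P$. Since $0\le w-\tilde w\le c$, it follows that $P\le2D(\tilde w)+2c\cdot x$. Take expectations and use $c\cdot q\le S$. ∎

For the rest of this subsection, fix a menu and let players have the adjusted values. Write $x(z)$ and $P(z)$ for the option chosen at $\tilde w(z)$, suppressing $v$. For $z<0$, pick any best option. Put
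$$\omega_j(z)=e^{-z}\tilde w_j(z)=\bar v_jR_j(z)+\xi_j(z),$$
where $\xi_j$ is the contribution of a low value.

If $\xi_j$ is not identically zero, it vanishes up to the level $z^*\ge z_j$ at which $v_jg_j$ first exceeds $c_j$. Beyond that level it equals $v_jR_j(z)-c_je^{-z}$. Both terms decrease from $h_j:=c_je^{-z^*}$ to zero. Hence $\xi_j\le h_j$, and $\xi_j$ rises by at most $h_j$ in total and falls by at most $h_j$ in total. Setting $h_j=0$ when $\xi_j\equiv0$, we get
$$\mathbf E[h_j]\le c_j\Pr[w_j>c_j]\le s_j.\tag{4}$$

**Lemma 4.4.** *With $[a,b]$ denoting the layer of task $j$ at height $\ell$,*
$$\mathbf E[P]\le S+\sum_j\int_0^1\mathbf E\big[\bar v_j\,(x_j(b)-x_j(a))\big]\,d\ell.$$

*Proof.* Fix $v$ and let $U(z)=e^{-z}u(\tilde w(z))$. This function is locally absolutely continuous and tends to zero as $z\to\pm\infty$. Because $x(z)$ is a subgradient, $u(\tilde w(z))$ has derivative $\tilde w'\cdot x$ almost everywhere. Thus $U'=e^{-z}P+\omega'\cdot x$. Payments are nonnegative, so
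$$\int_0^\infty e^{-z}P\,dz\le\int_{-\infty}^\infty e^{-z}P\,dz=-\sum_j\int_{-\infty}^\infty\omega_j'\,x_j\,dz.$$
The part due to $\xi_j$ is at most $h_j$. In the part due to $\bar v_jR_j$, substitute $\ell=R_j(z)$ on each side of the peak. Then take expectations and apply (4). ∎

The next lemma is the heart of the argument. In a layer, the player's values for the other tasks also move, and a menu could use that movement to discriminate on task $j$. The lemma limits the resulting gain.

**Lemma 4.5.** *Fix a task $j$ with $r_j>0$, one of its layers $[a,b]$ of length $L$, and the other values $v_{-j}$. Let $o=\tilde w_{-j}(b)$ and $o'=\tilde w_{-j}(a)$. Writing coordinate $j$ last, let*
$$\Delta=D(o,0)+\|o'-e^{-L}o\|_1.$$
*Then*
$$\mathbf E_{v_j}\big[\bar v_j(x_j(b)-x_j(a))\big]\le F_j(m_j)+s_j\left(25+\frac{21L}{\Lambda_j}\right)+r_j\ln^+\frac{e^{-b-L}\Delta}{20m_j}.$$

*Proof.* Let $\lambda=e^{-L}$, $\kappa=g_j(b)$ and $y=\kappa\bar v_j$. Since $R_j(a)=R_j(b)$, a player with a high $v_j$ has value vector $(o,y)$ at level $b$ and $(o',\lambda y)$ at level $a$. Define
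$$\varphi(t)=u(o,t)-u(o,0),\qquad\psi(t)=u(o',t)-u(o',0).$$
Both functions are convex, nondecreasing, $1$-Lipschitz and zero at zero. So there are measures $\nu,\nu'$ on $[0,\infty)$, each of mass at most $1$, with
$$\varphi(t)=\int(t-p)^+d\nu(p),\qquad\psi(t)=\int(t-p)^+d\nu'(p).$$
Neither measure depends on $v_j$.

We first compare $\varphi$ with $\psi$. The point $(o,y)$ is the midpoint of $(o',2y)$ and $(2o-o',0)$, and $2o-o'\ge0$. By convexity,
$$\varphi(y)\le\tfrac12\psi(2y)+\Big[\tfrac12u(o',0)+\tfrac12u(2o-o',0)-u(o,0)\Big].$$
Replacing $o'$ by $\lambda o$ changes the bracket by at most $\|o'-\lambda o\|_1$. Also $u(to,0)\le\frac t2u(2o,0)$ for $t\in[0,2]$. So the bracket is at most $\Delta$. Since $\varphi(y)\le y$ as well,
$$\varphi(y)\le\tfrac12\psi(2y)+\min(y,\Delta).\tag{5}$$

Next, $x_j(b)$ is a subgradient of $\varphi$ at $y$, and $x_j(a)$ is a subgradient of $\psi$ at $\lambda y$. Therefore
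$$yx_j(b)\le\varphi(y)+\int_{[0,y]}p\,d\nu(p),\qquad yx_j(a)\ge\psi(\lambda y)/\lambda.$$
Combine these with (5), divide by $\kappa$, and take expectations over $v_j$. (A low $v_j$ has $y=0$ and contributes zero throughout.) The left side of the lemma is then at most
$$\int\frac p\kappa\Pr\Big[\bar v_j\ge\frac p\kappa\Big]d\nu(p)+\int\Big[F_j\Big(\frac p{\lambda\kappa}\Big)-F_j\Big(\frac p{2\kappa}\Big)\Big]d\nu'(p)+F_j\Big(\frac\Delta\kappa\Big).$$

The first term is at most $r_j\le s_j$. By Lemma 4.2 with $t=L+\ln2$, the second is at most $7s_j(2+L/\Lambda_j)$.

For the third, (2) gives $\kappa=\ell e^b\ge e^{b-L}$. Apply Lemma 4.2 from $m_j$ to $20m_j$, then to $20m_je^{2L}$, and then to $\Delta/\kappa$ if that is larger. This yields
$$F_j(\Delta/\kappa)\le F_j(m_j)+r_j\ln20+7s_j(1+2L/\Lambda_j)+r_j\ln^+\frac{e^{-b-L}\Delta}{20m_j}.$$
Adding the three bounds, with $\ln20<3$, proves the lemma. ∎

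The two parts of $\Delta$ have different meanings. The first measures payments that the menu collects without task $j$. The second measures how far the other values are from growing exactly in proportion to $e^z$. We now sum both over all tasks.

**Proposition 4.6.** $\mathrm{Rev}(q)\le7\Phi+507S$.

*Proof.* Tasks with $r_j=0$ have $\bar v_j=0$ and add nothing to the sum in Lemma 4.4. By (2), $\int_0^1L/\Lambda_j\,d\ell\le4$. Lemmas 4.4 and 4.5 therefore give
$$\mathbf E[P]\le\Phi+110S+\mathcal E,\qquad\mathcal E=\sum_{j:\,r_j>0}r_j\int_0^1\mathbf E\Big[\ln^+\frac{e^{-b-L}\Delta}{20m_j}\Big]d\ell.\tag{6}$$

Split each $\omega_i$ as $\omega_i^{\rm big}+\omega_i^{\rm small}$, where
$$\omega_i^{\rm big}=\bar v_iR_i\,\mathbf 1[\bar v_i>m_ie^{\Lambda_i}].$$
Since $o'-e^{-L}o=e^a(\omega_{-j}(a)-\omega_{-j}(b))$ and $a\le b$,
$$e^{-b-L}\Delta\le e^{-L}e^{-b}D(o,0)+e^{-L}\sum_i|\omega_i^{\rm small}(a)-\omega_i^{\rm small}(b)|+e^{-L}\sum_i|\omega_i^{\rm big}(a)-\omega_i^{\rm big}(b)|.$$
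For nonnegative numbers, $\ln^+(A+B+\sum_iC_i)\le A+B+\sum_i\sqrt{C_i}$. Applying this splits $\mathcal E$ into three parts $\mathcal E_1,\mathcal E_2,\mathcal E_3$. We use throughout that the weights $r_j/(20m_j)$ sum to at most $1/20$ within each track.

*Payments.* For any $t\ge0$, monotonicity and the Lipschitz property give $D(o,0)\le D(o,t)+t$. Take $t=\tilde w_j(b)$ and condition on $\bar v_j\le2r_j$. This event has probability at least $1/2$ and is independent of $o$. On it, $e^{-b}t\le2r_j+h_j$. Hence, by (4),
$$\mathbf E[e^{-b}D(o,0)]\le2H(b)+4s_j,\qquad\text{where }H(b)=e^{-b}\,\mathbf E_v[D(\tilde w(b))].$$
Lemma 4.3 says that $\int_0^\infty H\le\widetilde{\mathrm{Rev}}$.

Because $g_j$ is nondecreasing, $-R_j'\le R_j\le1$. Also $L\ge b-z_j$. So for a task in track $k$,
$$\int_0^1e^{-L}H(b)\,d\ell\le\int_k^\infty e^{1-(b-k)}H(b)\,db.$$
The sum of $e^{1-(b-k)}$ over integers $k\le b$ is less than $5$. Therefore
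$$\mathcal E_1\le\tfrac{2\cdot5}{20}\widetilde{\mathrm{Rev}}+\tfrac4{20}S=\tfrac12\widetilde{\mathrm{Rev}}+0.2S.$$

*Small values.* Every $z$ in a layer of a task in track $k$ satisfies $|z-k|\le L+1$. Thus
$$e^{-L}|\omega_i^{\rm small}(a)-\omega_i^{\rm small}(b)|\le\int_{-\infty}^\infty e^{1-|z-k|}\,|(\omega_i^{\rm small})'(z)|\,dz.$$
The sum of $e^{1-|z-k|}$ over all integers $k$ is less than $6$. By (4) and Lemma 4.2, the expected total variation of $\omega_i^{\rm small}$ is at most
$$2\mathbf E[h_i]+2F_i(m_ie^{\Lambda_i})\le2F_i(m_i)+30s_i.$$
Therefore $\mathcal E_2\le\frac6{20}(2\Phi+30S)=0.6\Phi+9S$.

*Big values.* Only tasks $i$ with $r_i>0$ matter here. Let $d=|k(i)-k(j)|$. Both $a$ and $b$ lie at distance at least $d-1-L$ from $z_i$. By (1) and $\Lambda_i\ge1$,
$$e^{-L}|R_i(a)-R_i(b)|\le e^{2-d/\Lambda_i}.$$
Integrating the bound $\Pr[\bar v_i>y]\le r_i/y$ gives $\mathbf E[\sqrt{\bar v_i}\,\mathbf 1[\bar v_i>t]]\le2r_i/\sqrt t$. Hence
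$$\mathbf E\sqrt{e^{-L}|\omega_i^{\rm big}(a)-\omega_i^{\rm big}(b)|}\le\frac{2e\,r_i}{\sqrt{m_i}}\exp\Big(-\frac d{2\Lambda_i}-\frac{\Lambda_i}2\Big)\le\frac{2e\,r_i}{\sqrt{m_i}}\,e^{-\sqrt d}.$$
Multiply by $r_j/\sqrt{20m_j}$ and sum over $i$ and $j$. Using $\sqrt{M_kM_{k'}}\le(M_k+M_{k'})/2$ and $\sum_{d\in\mathbb Z}e^{-\sqrt{|d|}}\le5$, we obtain
$$\mathcal E_3\le\frac{2e}{\sqrt{20}}\sum_{k,k'}\sqrt{M_kM_{k'}}\,e^{-\sqrt{|k-k'|}}\le\frac{10e}{\sqrt{20}}\sum_kM_k\le7S.$$

Substituting the three bounds in (6) gives
$$\mathbf E[P]\le\tfrac12\widetilde{\mathrm{Rev}}+1.6\Phi+126.2S$$
for every menu. Since $\widetilde{\mathrm{Rev}}$ is finite, taking the supremum yields $\widetilde{\mathrm{Rev}}\le3.2\Phi+252.4S$. Lemma 4.3 completes the proof. ∎

### 4.3 Simple Pass Pricing

It remains to collect $\Phi$. Let $\Phi_k$ be the part of $\Phi$ that comes from track $k$. *Peak pass pricing* posts the list prices $c_j$ and charges for track $k$ the fee
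$$f_k=\tfrac12e^k(\Phi_k-2M_k)^+.$$
A pass holder buys skip $j$ exactly when $w_j>c_j$. The caps would therefore hold even if every player held every pass. Let $\mathrm{Pass}$ be the revenue of this scheme.

**Lemma 4.7.** $\Phi\le11\,\mathrm{Pass}+13S$.

*Proof.* Fix a track $k$. All sums below range over its tasks. Let $Y=\sum_j\min(\bar v_j,M_k)$, which has mean $\Phi_k$. Its variance is at most
$$\sum_j\int_0^{M_k}2y\Pr[\bar v_j>y]\,dy\le2M_k^2.$$
By Chebyshev's inequality, $e^kY\ge2f_k$ with probability at least $1/2$. Independently, $z\ge k+1$ with probability $e^{-k-1}$.

Suppose both events occur. Each task with a high value has $w_j\ge g_j(z_j)v_j$, which exceeds $c_j$ and is at least $e^kv_j$. Hence
$$\sum_j(w_j-c_j)^++\sum_jc_j\mathbf 1[w_j>c_j]\ge e^kY\ge2f_k.$$
Either the first sum is at least $f_k$, in which case the player pays the fee, or the second sum is at least $f_k$. The second sum has mean at most $\sum_js_j$. So the track's revenue plus $\sum_js_j$ is at least
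$$\tfrac12e^{-k-1}f_k\ge\frac{\Phi_k-2M_k}{4e}.$$
Sum over tracks and use $\sum_kM_k\le S$. ∎

**Theorem 4.8.** *For every one-factor instance and all caps $q$, either an item pricing or peak pass pricing respects the caps and earns at least $\mathrm{Rev}(q)/700$. In particular, this holds for every log-MHR population and all timer lengths.*

*Proof.* Proposition 4.6 and Lemma 4.7 give $\mathrm{Rev}(q)\le77\,\mathrm{Pass}+598S\le675\max(\mathrm{Pass},S)$. Item pricings that respect the caps earn arbitrarily close to $S$. Proposition 3.6 gives the last claim. ∎

### 4.4 The Number of Passes

With independent items, one entry fee is enough. With timers, the right number depends on the spread $\sigma=\ln(\max_jT_j/\min_jT_j)$.

**Theorem 4.9.**

1. *For a log-MHR population, the tracks of peak pass pricing are intervals of timer lengths, and there are at most $2+\sigma$ of them. For every $m\ge1$, some pass pricing with at most $m$ positive fees respects the caps and earns at least $\min\{1,m/(2+\sigma)\}\cdot\mathrm{Rev}(q)/700$.*
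2. *For every integer $K\ge1$, there is a log-MHR instance with $\sigma=2(K-1)$ and no caps in which, for every $m\ge1$, any pass pricing with at most $m$ positive fees earns at most a $56m/K$ fraction of optimal revenue.*

*Proof.* For the first part, use $\eta$ and $G$ from Proposition 3.6. Suppose $z_j<z_i$, and take points $t<t'$ between them at which $\eta$ is differentiable. There $R_j$ is falling and $R_i$ is rising, so
$$\eta'(t)\,G'(\eta(t)+\ln T_j)\le1\le\eta'(t')\,G'(\eta(t')+\ln T_i).$$
Since $\eta$ is concave and $G'<1$, we have $\eta'(t)\ge\eta'(t')\ge1$. Since $G'$ is strictly decreasing, it follows that
$$\ln T_j-\ln T_i\ge\eta(t')-\eta(t)\ge t'-t.$$
Thus $z_j<z_i$ implies $z_i-z_j\le\ln(T_j/T_i)$. Peaks are therefore ordered by timer length and lie in an interval of length $\sigma$. If Theorem 4.8 selects peak pass pricing, keep its $m$ most profitable tracks and sell nothing in the others.

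For the second part, let $\delta=e^{2z}$, a Pareto distribution. For each $k=1,\dots,K$, create a class of $N$ tasks with timer $e^{-2k}$ and values $e^kX$. The variables $X$ are independent and supported on $[1,e^{K-1}]$, where $\Pr[X\ge y]=1/y$. Thus $\mathbf E[X]=K$.

Let $Y_k$ be the sum of the $X$'s in class $k$. Choose $N$ so large that $\Pr[Y_k\ge NK/2]\ge1/2$ and $\mathbf E[\max_kY_k]\le2NK$.

When $z\ge k$, skipping all of class $k$ is worth at least $(1-1/e)e^kY_k$. A fee of $(1-1/e)e^kNK/2$ with free skips therefore earns at least $NK/7$ from that class. So optimal revenue is at least $NK^2/7$.

On the other hand, a task in class $k$ has $w\le e^ze^{-|z-k|}X$. Its skip price earns at most $\int e^{-|z-k|}dz\le2$. A player's total marginal value is at most $3e^z\max_kY_k$, so any one fee earns at most $3\mathbf E[\max_kY_k]\le6NK$. A scheme with $m$ positive fees thus earns at most $2NK+6mNK\le8mNK$. ∎

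Long timers are best sold to a broad group of moderately impatient players, and short timers to a few whales. One fee cannot serve both groups well. When all timers have the same length, the proof gives a single track.

### 4.5 Many Buyers

The caps also yield a result for ordinary auctions.

**Corollary 4.10.** *Suppose one copy of each of $n$ items is sold to independent additive buyers, each described by her own one-factor instance. Visiting the buyers in turn and offering each a pass pricing on the remaining items earns an absolute constant fraction of the revenue of any Bayesian incentive compatible, interim individually rational mechanism with nonnegative payments.*

*Proof.* Let $q^i_j$ be the probability that the given mechanism awards item $j$ to buyer $i$. Her interim outcomes form a menu. Scaling it by $1/4$ shows that the mechanism earns at most $4\sum_i\mathrm{Rev}_i(q^i/4)$. By Proposition 4.6 this is at most $2028\sum_i(S_i+\Phi_i)$, where $S_i$ and $\Phi_i$ are buyer $i$'s benchmarks under caps $q^i/4$.

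When the set $A$ remains, Lemma 4.7 lets us offer buyer $i$ a scheme that respects these caps and earns at least $(S_i(A)+\Phi_i(A))/26$. The set $A$ is independent of her type and omits each item with probability at most $1/4$. So $\mathbf E[S_i(A)]\ge\frac34S_i$.

Within a track, let $X$ and $Y$ be the fractions of $\sum_jr_j$ and of $\sum_jF_j(m_j)$ that belong to missing items. Each $F_j$ is concave with $F_j(0)=0$. The track therefore keeps at least a $(1-X)(1-Y)\ge1-X-Y$ share of its contribution to $\Phi_i$. Hence $\mathbf E[\Phi_i(A)]\ge\Phi_i/2$, and total revenue is at least $\sum_i(S_i+\Phi_i)/52$. ∎

## 5 Optimal Pricing for Sensitive Players

We now let a reward lose value as more players skip their way to it. This is a many-task version of the fully-sensitive players of Lundy et al. [2023]. There is a continuum of players, so no one player affects the skip rates. We return to the original, unrescaled values $v_j$.

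**Definition 5.1.** When the skip rates are $q$, reward $j$ is worth $V_j(q)v_j$. Each *prestige function* $V_j:[0,1]^n\to[0,\infty)$ is continuous, nonincreasing in every coordinate, and positive on $[0,1)^n$. An *equilibrium* of a menu is a vector $q$ together with choices that are optimal for marginal values $V_j(q)w_j$ and that generate skip rates $q$.

**Theorem 5.2.** *Let the population be log-MHR and let $\varepsilon\in(0,1)$. Take any equilibrium of any menu, with revenue $\Pi$ and skip rates $\hat q$. Some pass pricing with at most $2+\sigma$ positive fees has an equilibrium in which*

1. *revenue is at least $\varepsilon\Pi/700$;*
2. *skip rates are at most $\varepsilon\hat q$; and*
3. *expected player utility is at least $\sum_jV_j(\varepsilon\hat q)\,\mathbf E[\gamma^{T_j}]\,\mathbf E[v_j]$.*

*Proof.* Put $q=\varepsilon\hat q$, and consider insensitive players with reward values $V_j(q)v_j$. In the given menu, multiply every price by $\varepsilon$ and every $x_j$ by $\varepsilon V_j(\hat q)/V_j(q)\le\varepsilon$. Each option's utility is then $\varepsilon$ times what it was, so choices are unchanged. Hence $\mathrm{Rev}(q)\ge\varepsilon\Pi$ for these players.

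Theorems 4.8 and 4.9 supply a pass pricing that earns at least $\varepsilon\Pi/700$ from them. It would respect the caps $q$ even if everyone held every pass. Its actual skip rates may be below $q$, which raises prestige, so we still need an equilibrium.

For $q'$ in the box $B=\prod_j[0,q_j]$, let prestige be $V(q')$. Keep the fees, and multiply the price of skip $j$ by $V_j(q')/V_j(q)\ge1$. A pass holder optimally buys the same skips as before, and her surplus from each pass weakly rises. Let $\Gamma(q')$ be the set of skip-rate vectors generated by these purchases and by optimal, possibly random, entry decisions in which everyone who entered before still enters.

The set $\Gamma(q')$ is nonempty, convex and contained in $B$. The graph of $\Gamma$ is closed. Indeed, surpluses are continuous in $q'$, so weak-* limits of admissible entry rules are admissible, and skip rates are weak-* continuous in the entry rule. By Kakutani's theorem, some $q'$ lies in $\Gamma(q')$.

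This is an equilibrium in which nobody pays less than before, which gives the first two claims. The third holds because $V_j(q')\ge V_j(q)$ and every player can wait for free. ∎

**Corollary 5.3.** *Suppose in addition that $V_j(q)=1-q_j$ and that $\mathbf E[\gamma^{T_j}]\ge1-\beta$ for every task. Then the equilibrium of Theorem 5.2 has all skip rates at most $\varepsilon$. Its expected player utility is at least $(1-\varepsilon)(1-\beta)$ times that of any equilibrium of any menu.*

*Proof.* No equilibrium has expected utility above $\sum_j\mathbf E[v_j]$. ∎

So when the typical player is patient, one scheme has rare skips, nearly optimal player utility, and an $\Omega(\varepsilon)$ share of optimal revenue. This is the coexistence that Lundy et al. set out to explain, here with many timers, private tastes and fully-sensitive players.

## 6 Conclusion

Private impatience correlates all of a player's values for skips. Under log-MHR impatience and independent tastes, this correlation costs simple pricing only a constant factor, provided that timers of different lengths can be sold through different passes. We have not tried to optimize the constant. Two extensions remain open.

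### 6.1 Partial skips

Our benchmark allows arbitrary lotteries over whole skips, but not options that shorten a timer without ending it. Lundy et al. show that such options can raise revenue. Their worth is not proportional to $w_j$, so Proposition 4.6 does not bound them.

### 6.2 Retention and equilibrium selection

Our players decide once and never quit. It would be useful to combine many timers with the retention dynamics of the original model. Theorem 5.2 also provides one good equilibrium, and we do not know whether the guarantee can be made to hold in all of them.

## Appendix A: Arbitrary Impatience

The following example adapts the nested-shell construction of Hart and Nisan [2019]. It shows that Theorem 4.8 fails if the distribution of $\gamma$ is unrestricted.

**Proposition A.1.** *For every integer $N\ge1$, there is an instance with two unit timers, independent $\gamma,v_1,v_2$ and no caps, in which every deterministic menu earns at most an $18/N$ fraction of optimal revenue.*

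*Proof.* Draw $i\in\{1,\dots,4^N\}$ and $j\in\{1,\dots,N\}$ independently, with probabilities proportional to $2^{-Ni}$ and $2^{-j}$. For a large constant $C$, set $1-\gamma=2^{Ni}/C$, $v_1=C$ and $v_2=2^jC$. Writing $k=Ni+j$, we have $w=2^k(2^{-j},1)$. Type $k$ has probability $Z2^{-k}$ for a normalizing constant $Z$.

A deterministic menu sells at most three nonempty bundles, each at one price. Since $w_1+w_2\le\frac32\cdot2^k$, each price earns at most $3Z$. The menu earns at most $9Z$.

Let $\varepsilon=4^{-N}/2$. For each type $k$, offer the lottery $\big(2^{-j},\ (1-4^{-j})/2+i\varepsilon\big)$ at price $\varepsilon2^k$. Type $(i,j)$ values the lottery meant for $(i',j')$ at
$$2^k\left[\tfrac12+\tfrac12\,4^{-j}-\tfrac12\big(2^{-j}-2^{-j'}\big)^2+i'\varepsilon\right].$$
A cheaper lottery has $i'<i$, or has $i'=i$ and $j'\ne j$. Either way, she values it at least $\varepsilon2^k$ less than her own. Her own lottery also gives her positive utility, so she pays at least $\varepsilon2^k$. Summing over the $N4^N$ types gives revenue at least $NZ/2$. ∎
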